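\documentclass[11pt,oneside]{article}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\prob}{\mathbf{P}}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nvar}{N_{\mathrm{var}}}
\newcommand{\Gh}{\widehat{G}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\textbf{Smooth stochastic convex optimization\\ beyond additive rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

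\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, the cost of minimizing a smooth convex function from noisy gradients is the cost of the noiseless problem plus the cost of estimating one mean. We show that this principle fails in general norms, where the two costs can multiply, and we determine what replaces it. If the dual of an infinite-dimensional space has type $2$, so that means can be estimated at the usual rate, then the minimax error after $T$ finite-variance gradients is $T^{-(q+2)/(3q+2)+o(1)}$, where $q\in[2,\infty]$ is the martingale cotype index of the space. Every exponent between $1/3$ and $1/2$ occurs. This follows from a complexity formula that holds in every infinite-dimensional Banach space, allows heavy tails, and is attained by a batched anytime online-to-batch conversion. Without type $2$, we find the exact interval of finite-variance exponents compatible with given Rademacher and martingale indices. In particular, these two indices together do not determine the minimax rate.
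\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A basic task in learning is to solve
\begin{align}
\min_x\, f(x),\ \text{ s.t. } x\in\BB,
\end{align}
where $\BB$ is the unit ball of a Banach space $X$ and the objective $f$ is convex and $L$-smooth. The learner sees $f$ only through a \emph{stochastic gradient oracle}, which answers a query $x$ with a fresh random vector $G$ such that
\begin{align}\label{eq:var}
\E G=\nabla f(x),\qquad \E\|G-\nabla f(x)\|^2\le\sigma^2 .
\end{align}
In an infinite-dimensional Hilbert space, the number of queries needed for accuracy $\eps$ is of order
\begin{align}\label{eq:hilbert}
\sqrt{L/\eps}+\sigma^2/\eps^2
\end{align}
\citep{ny83,lan12}. The first term is what exact gradients would cost, and the second is what a linear objective would cost. We ask what becomes of (\ref{eq:hilbert}) in a general norm, and in particular whether the two costs always add.

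For adversarial online learning, the role of the norm is well understood. Regret is governed by martingale type, and mirror descent with a uniformly convex regularizer is nearly optimal \citep{st10,sst11}. The same regularizers yield accelerated and stochastic methods \citep{dgj18,dgl24,vural22}. For the problem above, two gaps remain. (a) Existing lower bounds use $\ell_p$ structure \citep{ny83,gn15,dg20} or the ordinary fat-shattering dimension \citep{sridharan12}, whereas general upper bounds use sequential quantities; see \citep{bgmm26} for recent progress with exact gradients. Outside the classical spaces, these can be far apart. (b) Stochastic Frank--Wolfe methods need no regularizer, but use $O(\eps^{-3})$ gradients \citep{hl16,mhk20}. The improvements to $O(\eps^{-2})$ require a strongly convex regularizer \citep{lz16} or regularity of the individual sample losses \citep{zsmhk20}. To our knowledge, it has been open whether any exponent above $2$ is necessary in a space where a single gradient can be estimated from $O(\eps^{-2})$ samples.

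In this paper we show that such exponents are necessary, and we compute them. If $X^*$ has type $2$ and $q$ is the martingale cotype index of $X$, then up to a factor $(L/\eps)^{o(1)}$ the complexity is
\begin{align}\label{eq:headline}
\Big(\frac{L}{\eps}\Big)^{\frac{q}{q+2}}+\frac{\sigma^2}{\eps^2}\Big(\frac{L}{\eps}\Big)^{\frac{q-2}{q+2}}
\end{align}
(Corollary~\ref{cor:type2}). When $q$ is finite and attained, this is exact up to constants. For every $q>2$, the exponent of $1/\eps$ lies strictly between the statistical value $2$ and the value $q$ given by the usual online-to-batch bound. At $q=\infty$ the two costs multiply, and stochastic Frank--Wolfe is optimal up to a logarithm among all gradient methods. Formula (\ref{eq:headline}) is a special case of Theorem~\ref{thm:main}, which covers all infinite-dimensional spaces and heavy-tailed noise by measuring the noise through the accuracy of batch means. Under (\ref{eq:var}) alone and with no type assumption, Theorem~\ref{thm:range} gives the exact range of possible exponents. The upper bounds combine batching with the anytime online-to-batch conversion (section~\ref{sec:algo}). The lower bounds turn large martingales into smooth objectives whose gradients are small enough to be hidden by noise (section~\ref{sec:hard}). Proofs are given in the appendix.

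\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Throughout, $X$ is a real Banach space with closed unit ball $\BB$, and $X^*$ is its dual, with unit ball $\BB^*$. Both norms are written $\|\cdot\|$. A differentiable $f:X\to\RR$ is \emph{$L$-smooth} if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ on $X$. For $s\in[2,\infty]$ we put $s^*=s/(s-1)$, and expressions with an infinite exponent are read as limits. The symbols $\zeta_1,\zeta_2,\ldots$ denote independent uniform signs. Random vectors are Bochner measurable, and methods and oracles are measurable.

\paragraph{Two geometric indices}
For $2\le s<\infty$, an \emph{$s$-regularizer} is a continuous function $\psi:\BB\to[0,D]$, with $D<\infty$, such that
\begin{align}\label{eq:uc}
\psi(\theta x+(1-\theta)y)\le\theta\psi(x)+(1-\theta)\psi(y)-\theta(1-\theta)\big(\|x-y\|/2\big)^s
\end{align}
for $x,y\in\BB$ and $\theta\in[0,1]$. It is then a regularizer for every larger finite exponent as well. By convention, every space has the $\infty$-regularizer $\psi=0$, with $D=0$. The space $X^*$ has \emph{type} $p\in[1,2]$ with constant $C_p$ if $\E\|\sum_i\zeta_iy_i\|^p\le C_p^p\sum_i\|y_i\|^p$ for all finite families $(y_i)$ in $X^*$. We set
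\begin{align*}
q_X=\inf\{s\ge2: X\text{ has an $s$-regularizer}\},\qquad r_X=\inf\{r\ge2: X^*\text{ has type }r^*\}.
\end{align*}
By Pisier's theorem \citep{pisier75}, $q_X$ is the martingale cotype index of $X$. We always have $2\le r_X\le q_X\le\infty$. Informally, online linear learning costs $\eps^{-q_X}$ rounds, and estimating a bounded mean costs $\eps^{-r_X}$ samples. Both indices equal $q$ for $\ell_q$ with $2\le q<\infty$.

\paragraph{Noise conditions}
Besides (\ref{eq:var}), we use a condition that states directly how well averaging works. Let $r\in[2,\infty)$. We ask that the oracle be unbiased and that, for every $x\in\BB$ and $b\ge1$, the mean $\Gh$ of $b$ independent answers at $x$ satisfy
\begin{align}\label{eq:avg}
\big(\E\|\Gh-\nabla f(x)\|^{r^*}\big)^{1/r^*}\le\sigma b^{-1/r}.
\end{align}
For $r>2$ this allows infinite variance. In a space of type $p$, independent centered vectors satisfy
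\begin{align}\label{eq:sym}
\E\Big\|\sum_i\xi_i\Big\|^p\le(2C_p)^p\sum_i\E\|\xi_i\|^p
\end{align}
by symmetrization \citep[Prop.~9.11]{lt91}. Hence if $X^*$ has type $r^*$, then (\ref{eq:avg}) is equivalent, up to a constant factor in $\sigma$, to the usual bound on the central moment of order $r^*$.

\paragraph{Oracle complexity}
A method makes $T$ adaptive, possibly randomized queries in $\BB$, observes the stochastic gradients, and returns $\widehat x\in\BB$. Its computation is unrestricted. Given $\eps,L,\sigma>0$, let $N_r$ be the least $T$ for which some method guarantees $\E f(\widehat x)-\inf_{\BB}f\le\eps$ for every convex $L$-smooth $f$ and every oracle satisfying (\ref{eq:avg}). We define $\Nvar$ in the same way using (\ref{eq:var}).

\section{Batched anytime algorithm design}\label{sec:algo}

Algorithm~\ref{alg:main} is the anytime online-to-batch conversion \citep{cutkosky19,kavis19,joulani20}, applied to an optimistic follow-the-regularized-leader learner \citep{rs13} and fed with batch means. These ingredients are standard. What matters here is how the budget is divided between rounds and batches.

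\begin{algorithm}[t]
\caption{Anytime conversion with batched feedback.}\label{alg:main}
\begin{algorithmic}
\State \textbf{inputs:} Function $\Psi$ on $\BB$, number of rounds $K$, batch size $b$.
\State Let $\Gh_0$ be the mean of $b$ oracle answers at $x_0=0$.
\For{$t=1,\ldots,K$}
\State $z_t=\argmin_{z\in\BB}\big[\Psi(z)+\ip{\sum_{i=1}^{t-1}i\Gh_i+t\Gh_{t-1}}{z}\big]$.
\State $x_t=A_t^{-1}\sum_{i=1}^t iz_i$, where $A_t=t(t+1)/2$.
\State Let $\Gh_t$ be the mean of $b$ oracle answers at $x_t$.
\EndFor
\State \textbf{return:} $x_K$.
\end{algorithmic}
\end{algorithm}

\paragraph{Error bound}
We state the guarantee for a product $X=X_1\oplus_\infty\cdots\oplus_\infty X_m$ with the maximum norm, since one application needs $m=2$. Superscripts denote components. We take $\Psi(z)=\sum_j\lambda_j\psi_j(z^j)$, so the minimization splits over the factors. In a factor with $\psi_j=0$, it is carried out to additive accuracy $L/6$.\footnote{Under (\ref{eq:uc}), minimizing sequences are Cauchy, so the minimizer exists, and it depends continuously on the linear term. When $\psi_j=0$, approximate minimizers can be chosen continuously using a partition of unity.}

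\begin{lem}[Batched anytime bound]\label{lem:upper}
Let $f$ be convex and $L$-smooth, and let the oracle be unbiased. For each $j$, let $2\le s_j\le u_j\le\infty$, and let $\psi_j$ be an $s_j$-regularizer for $X_j$ bounded by $D_j$. Suppose that the errors $\xi_t=\Gh_t-\nabla f(x_t)$ satisfy $\E\|\xi_t^j\|^{u_j^*}\le v_j^{u_j^*}$ for all $t$, where $v_j>0$. Then with $\lambda_j=8LK^{1-2/s_j}+4v_jK^{2-1/u_j}$,
\begin{align*}
\E f(x_K)-\inf_{\BB}f\le\sum_{j=1}^m(D_j+1)\left[\frac{21L}{K^{1+2/s_j}}+\frac{8v_j}{K^{1/u_j}}\right].
\end{align*}
\end{lem}

\paragraph{Dividing the budget}
Take $m=1$ and assume (\ref{eq:avg}) with $r\le s$. The noise term is then of order $\sigma b^{-1/r}K^{-1/s}$. Noise within a batch is independent and averages out with exponent $1/r$. Noise across rounds forms a martingale and averages out with exponent $1/s$. If $r=s$, only the product $Kb$ matters, which is the additive regime. If $r<s$, a query is worth more inside a batch than as a new round. One should then use as few rounds as the smoothness term permits, and this brings $L$ into the cost of the noise. The next section shows that no method avoids this.

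\section{Hard instance design}\label{sec:hard}

\paragraph{Hidden chains}
A \emph{chain} of length $k$ is a random sequence $g=(g_1,\ldots,g_k)$ in $\BB^*$ that takes finitely many values. It is \emph{$\eta$-hidden} if
\begin{align}\label{eq:hidden}
\E|\ip{g_t}{\phi(g_1,\ldots,g_{t-1})}|\le\eta
\end{align}
for every $t$ and every map $\phi$ with values in $\BB$. Its \emph{margin} $\mar(g)$ is the smallest norm of a convex combination of $g_1,\ldots,g_k$. Conditions of this kind underlie the lower bounds of \citep{dg20}, where the vectors are independent and constructed explicitly. We allow dependence, which makes it possible to reach the martingale index. To control smoothness we also ask that, for some fixed $p\in(1,2]$ and $\Lambda$,
\begin{align}\label{eq:est}
\Big\|\sum_{t=1}^k a_tg_t\Big\|^2\le(p-1)\Lambda\|a\|_p^2\quad\text{for all }a\in\RR^k .
\end{align}

\begin{lem}[Existence of hidden chains]\label{lem:chain}
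Let $X$ be infinite-dimensional and $q=q_X$. For every $k\ge1$ and $\eta>0$ there is an $\eta$-hidden chain of length $k$ which almost surely has margin at least $k^{-1/q}/2$ and satisfies (\ref{eq:est}) with $\Lambda=\Lambda_k$. Here $\Lambda_k$ is a constant depending only on $X$ if $q<\infty$, and $\Lambda_k=e^2(1+\log k)$ if $q=\infty$.
\end{lem}
\noindent The main observation in the proof concerns a block of $n$ martingale increments. Its norm can be about $n^{1-1/q}$, while its value at a point chosen in advance is only $O(\sqrt n)$. For $q>2$, long normalized blocks are therefore hidden.

\paragraph{A smooth objective}
Given $\gamma>0$, put $\delta=\gamma/(8k)$ and define
\begin{align}\label{eq:F}
F_g(x)=\max_{\mu}\left[-\gamma\mu_0+\sum_{t=1}^k\mu_t\big(\ip{g_t}{x}-t\delta\big)-\frac{\delta}{4}\|\mu\|_p^2\right],
\end{align}
where $\mu$ ranges over probability vectors on $\{0,\ldots,k\}$. This is a smoothed maximum of shifted linear functions, in the manner of \citep{ny83,gn15}, with a constant piece added as a floor.

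\begin{lem}[Slow progress]\label{lem:slow}
Let $R\ge1$ and $\pi\in(0,1]$. Let $g$ be an $\eta$-hidden chain of length $k$, with $\eta\le\gamma/(512Rk^3)$, which almost surely has margin at least $\gamma$ and satisfies (\ref{eq:est}).
\begin{enumerate}
\item[(i)] $F_g$ is convex, $1$-Lipschitz and $(16k\Lambda/\gamma)$-smooth, and $\inf_{\BB}F_g\le-\gamma$.
\item[(ii)] Suppose that a procedure makes $T\le k/(8\pi)$ adaptive queries in $R\BB$. Each query is answered by the exact gradient of $F_g$ if an independent coin with success probability $\pi$ succeeds, and is left unanswered otherwise. If the coins and the procedure's own randomness are independent of $g$, then its output $\widehat x\in R\BB$ satisfies $\E F_g(\widehat x)\ge-\gamma/2$.
\end{enumerate}
\end{lem}
\noindent After $F_g$ is scaled to have gap of order $\eps$, its gradients have norm $O(\eps k^{1/q})$. An oracle with variance $\sigma^2$ can withhold such gradients for about $\sigma^2/(\eps^2k^{2/q})$ queries at a time. The total is $(\sigma/\eps)^2k^{1-2/q}$, and the length $k$ cancels only when $q=2$. Withholding information with a Bernoulli variable is a device from non-convex lower bounds \citep{arjevani23}.

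\section{Minimax rates}\label{sec:rates}

\subsection{A formula for every space}

For $s\in[2,\infty]$, write
\begin{align*}
K_s=\Big(\frac L\eps\Big)^{\frac{s}{s+2}},\qquad \Gamma_s=K_s+\Big(\frac\sigma\eps\Big)^rK_s^{\max\{1-r/s,\,0\}} .
\end{align*}

\begin{thm}\label{thm:main}
Let $X$ be infinite-dimensional, $q=q_X$ and $r\in[2,\infty)$.
\begin{enumerate}
\item[(i)] If $X$ has an $s$-regularizer bounded by $D$, then $N_r\le C\,\Gamma_s$ for all $\eps\le L$, where $C$ depends only on $D$ and $r$. The bound is attained by Algorithm~\ref{alg:main}.
\item[(ii)] There is $c>0$, depending only on $X$ and $r$, such that for all $\eps\le cL$,
\begin{align*}
N_r\ge c\,\Gamma_q\ \text{ if }q<\infty,\qquad N_r\ge\frac{c\,\Gamma_\infty}{\log(L/\eps)}\ \text{ if }q=\infty .
\end{align*}
\end{enumerate}
\end{thm}
\noindent Part (i) applies to every $s>q$ and to $s=\infty$. Thus $N_r=(L/\eps)^{o(1)}\Gamma_q$ as $L/\eps\to\infty$, uniformly in $\sigma$. If $q$ is finite and $X$ has a $q$-regularizer, then $N_r=\Theta(\Gamma_q)$.

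\subsection{Finite variance under type 2}

Condition (\ref{eq:avg}) with $r=2$ implies (\ref{eq:var}). Under type $2$ the converse holds up to a constant, by (\ref{eq:sym}). Theorem~\ref{thm:main} therefore gives the following.

\begin{cor}\label{cor:type2}
Let $X$ be infinite-dimensional, let $X^*$ have type $2$, and put $q=q_X$. As $L/\eps\to\infty$, the complexity $\Nvar$ equals (\ref{eq:headline}) up to a factor $(L/\eps)^{o(1)}$. This factor is a constant if $q<\infty$ and $X$ has a $q$-regularizer, and is $O(\log(L/\eps))$ if $q=\infty$. For fixed $L$ and $\sigma$, the minimax error after $T$ queries is
\begin{align*}
T^{-\frac{q+2}{3q+2}+o(1)}.
\end{align*}
\end{cor}
\noindent In all of these spaces, linear objectives cost $O(\eps^{-2})$ queries and noiseless objectives cost $O(\eps^{-1})$. Additivity therefore fails whenever $q>2$. The next lemma shows that every value of $q$ occurs.

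\begin{lem}\label{lem:spaces}
For every $q\in[2,\infty]$ there is an infinite-dimensional reflexive space $Z_q$ whose dual has type $2$ and whose martingale cotype index is $q$. Moreover, $Z_q$ has a $q$-regularizer, and so does $\ell_s(Z_q)$ for every finite $s\in[2,q]$.
\end{lem}
\noindent That Rademacher and martingale indices can differ is classical \citep{pisier75b,james78,px87}. We obtain the precise form needed here by interpolating between Hilbert space and a space built from James's non-reflexive space of type $2$.

\subsection{Finite variance in an arbitrary space}

Set $L=\sigma=1$, and define
\begin{align*}
\kappa(X)=\limsup_{\eps\to0}\frac{\log\Nvar}{\log(1/\eps)},\qquad \varphi(r,q)=r+\frac{q-r}{q+2},
\end{align*}
so that $\varphi(r,\infty)=r+1$.

\begin{thm}\label{thm:range}
Let $2\le r\le q\le\infty$ with $r<\infty$. As $X$ ranges over the infinite-dimensional Banach spaces with $r_X=r$ and $q_X=q$, the set of values of $\kappa(X)$ is exactly the interval
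\begin{align*}
\big[\max\{r,\varphi(2,q)\},\ \varphi(r,q)\big].
\end{align*}
For $2\le s\le r$, the space $\ell_r\oplus_\infty\ell_s(Z_q)$ has these indices and has exponent $\max\{r,\varphi(s,q)\}$. If instead $r_X=\infty$, then $\Nvar=\infty$ for all small $\eps$.
\end{thm}
\noindent In particular, the Euclidean exponent $2$ holds if and only if $q_X=2$. The interval is a single point exactly when $r=2$ or $r=q$. In all other cases, no formula in the two indices can give the rate. For example, $\ell_3\oplus_\infty\ell_2(Z_\infty)$ and $\ell_3\oplus_\infty\ell_3(Z_\infty)$ have the same indices, but their exponents are $3$ and $4$. In the first space, slow averaging and long chains occur in separate factors, so their costs add. In the second they occur in the same factor, so their costs multiply.

\subsection{An example on the cube}

The product of the two costs already appears in a familiar geometry of polynomial dimension, if the coordinate variances are allowed to depend on the query.

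\begin{cor}\label{cor:cube}
Let $X=\ell_\infty^d$, and consider unbiased oracles with $\sum_{i=1}^d\sqrt{\Var(G_i)}\le\sigma$ at every query. There are absolute constants $c,C>0$ such that, for $\eps\le cL$ and $d\ge(L/\eps)^7$, the minimax number of queries lies between
\begin{align*}
\frac{c}{\log(L/\eps)}\cdot\frac L\eps\Big(1+\frac{\sigma^2}{\eps^2}\Big)\qquad\text{and}\qquad C\,\frac L\eps\Big(1+\frac{\sigma^2}{\eps^2}\Big).
\end{align*}
\end{cor}
\noindent The upper bound is also what the usual analysis of mini-batch stochastic Frank--Wolfe gives \citep{hl16}. The lower bound applies to all gradient methods, including those that use projections.

\section{Future directions}

When $2<r_X<q_X$, Theorem~\ref{thm:range} says all that the two indices can say, but it does not identify $\kappa(X)$ for an individual space. That will require an invariant recording how independent sums and martingales sit together in $X^*$. A logarithmic gap also remains at $q_X=\infty$. Our guarantees hold in expectation, and the sharp dependence on a confidence parameter is open. Finally, we assume smoothness only of the objective. It would be useful to know how the rates change as smoothness is gradually imposed on the sample losses as well.

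\appendix

\section{Technical appendix}

\subsection{Facts from Banach space geometry}\label{sec:facts}

A \emph{tree} is a sequence of $X^*$-valued functions $y_i=y_i(\zeta_1,\ldots,\zeta_{i-1})$. Put
\begin{align*}
\rho(n)=\sup\Big\{\E\Big\|\sum_{i=1}^n\zeta_iy_i\Big\|:(y_i)\text{ a tree in }\BB^*\Big\}.
\end{align*}
This is non-decreasing in $n$, and $\rho(1)=1$. The space $X^*$ has \emph{martingale type} $p$ if for some $C$, all $y_0\in X^*$ and all finite trees,
\begin{align}\label{eq:mtype}
\E\Big\|y_0+\sum_i\zeta_iy_i\Big\|^p\le C^p\Big(\|y_0\|^p+\sum_i\E\|y_i\|^p\Big).
\end{align}
We use the following published results.

\begin{enumerate}
\item[(F1)] (\citep{pisier75}; \citep[Secs.~3--5]{sst11}.) Let $2\le s<\infty$. If $X^*$ has martingale type $s^*$, then $X$ has an $s$-regularizer. If $X$ has an $s$-regularizer, then $\rho(n)=O(n^{1-1/s})$. If $\rho(n)=O(n^{1-1/s})$, then $X^*$ has martingale type $p$ for all $1<p<s^*$, and hence $q_X\le s$ and $r_X\le s$.
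\item[(F2)] (\citep{dvoretzky61,mp76}.) Let $X$ be infinite-dimensional, and let $p=2$ or $p=r_X^*$. For every $n$ and $\theta\in(0,1)$ there are $e_1,\ldots,e_n\in X^*$ with $\theta\|a\|_p\le\|\sum_ia_ie_i\|\le\|a\|_p$ for all $a\in\RR^n$.
\item[(F3)] (\citep{james78,james64}.) There is a non-reflexive space $Y$ of type $2$. Like every non-reflexive space, it admits vectors $(e_j)_{j\ge0}$ and functionals $(e_i')_{i\ge0}$ of norm at most one with $e_i'(e_j)=1/2$ for $i\le j$ and $e_i'(e_j)=0$ for $i>j$.
\item[(F4)] (\citep{calderon64}; \citep[Thms.~4.1.2, 5.1.2]{bl76}.) Let $[\cdot,\cdot]_\theta$ denote complex interpolation, $0<\theta<1$. A linear map with norms $M_0,M_1$ at the endpoints has norm at most $M_0^{1-\theta}M_1^\theta$ between the interpolation spaces. For $1\le p_0,p_1<\infty$ we have $[L_{p_0}(W_0),L_{p_1}(W_1)]_\theta=L_p([W_0,W_1]_\theta)$, where $1/p=(1-\theta)/p_0+\theta/p_1$. If $W_0$ is reflexive, so is $[W_0,W_1]_\theta$.
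\item[(F5)] (\citep{bcl94}.) For $p\in(1,2]$, the function $\|\cdot\|_p^2/2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$.
\end{enumerate}

\subsection{Optimistic regret}

We include the standard regret bound in the form that we need.

\begin{lem}\label{lem:regret}
Let $\psi$ be an $s$-regularizer bounded by $D$, with $s<\infty$. Let $\lambda>0$ and $l_t,h_t\in X^*$, and put $\Phi_t=\lambda\psi+\sum_{i=1}^t\ip{l_i}{\cdot}$. Let $z_t$ minimize $\Phi_{t-1}+\ip{h_t}{\cdot}$ on $\BB$, let $w_t$ minimize $\Phi_t$ on $\BB$, and put $d_t=\|z_t-w_t\|/2$. Then for all $y\in\BB$,
\begin{align*}
\sum_{t=1}^K\ip{l_t}{z_t-y}\le\lambda D+\sum_{t=1}^K\big[\ip{l_t-h_t}{z_t-w_t}-\lambda d_t^s\big].
\end{align*}
If $\psi=0$ and all minimizations have additive accuracy $\iota$, the bound holds with the terms in $\lambda$ removed and $(2K+1)\iota$ added.
\end{lem}
\begin{proof}
Apply (\ref{eq:uc}) on the segment from $z_t$ to $w_t$, and let the weight of $w_t$ tend to zero. The optimality of $z_t$ gives $\Phi_{t-1}(w_t)+\ip{h_t}{w_t}\ge\Phi_{t-1}(z_t)+\ip{h_t}{z_t}+\lambda d_t^s$. Also $\Phi_{t-1}(z_t)\ge\Phi_{t-1}(w_{t-1})$. Therefore
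\begin{align*}
\Phi_t(w_t)\ge\Phi_{t-1}(w_{t-1})+\ip{l_t}{z_t}-\ip{l_t-h_t}{z_t-w_t}+\lambda d_t^s .
\end{align*}
Sum over $t$, and use $\Phi_0(w_0)\ge0$ and $\Phi_K(w_K)\le\Phi_K(y)$. Optimality was used $2K+1$ times, which gives the last statement.
\end{proof}

\subsection{Detailed proofs}

\subsubsection{Proof of the algorithmic guarantee}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix $y\in\BB$. Write $\nabla_t=\nabla f(x_t)$ and $B_t=f(x_{t-1})-f(x_t)-\ip{\nabla_t}{x_{t-1}-x_t}$.

\paragraph{Step 1: anytime inequality}
By convexity and the identity $A_{t-1}(x_t-x_{t-1})=t(z_t-x_t)$,
\begin{align*}
A_t[f(x_t)-f(y)]-A_{t-1}[f(x_{t-1})-f(y)]&\le t\ip{\nabla_t}{x_t-y}+A_{t-1}\big[\ip{\nabla_t}{x_t-x_{t-1}}-B_t\big]\\
&=t\ip{\nabla_t}{z_t-y}-A_{t-1}B_t .
\end{align*}
This is the inequality of \citep{cutkosky19} with the Bregman terms retained as in \citep{joulani20}; see \citep[Lem.~1]{holland21} for a statement in general linear spaces. Since $z_t$ is chosen before batch $t$ is drawn, $\E\ip{\xi_t}{z_t-y}=0$. Summing gives
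\begin{align}\label{eq:anytime}
A_K\E[f(x_K)-f(y)]\le\E\sum_{t=1}^K\big[t\ip{\Gh_t}{z_t-y}-A_{t-1}B_t\big].
\end{align}

\paragraph{Step 2: removing the true gradients}
Apply Lemma~\ref{lem:regret} in each factor, with $l_t=t\Gh_t$ and $h_t=t\Gh_{t-1}$, and put $d_{t,j}=\|z_t^j-w_t^j\|/2\in[0,1]$. We have $l_t-h_t=t(\nabla_t-\nabla_{t-1})+t(\xi_t-\xi_{t-1})$. For every $h\in X$,
\begin{align*}
f(x_t)+\ip{\nabla_t}{x_{t-1}+h-x_t}\le f(x_{t-1}+h)\le f(x_{t-1})+\ip{\nabla_{t-1}}{h}+\tfrac L2\|h\|^2,
\end{align*}
and so $\ip{\nabla_t-\nabla_{t-1}}{h}\le B_t+\frac L2\|h\|^2$. For $t\ge2$, take $h=t(z_t-w_t)/A_{t-1}$ and use $t^2/A_{t-1}\le4$ to obtain
\begin{align*}
t\ip{\nabla_t-\nabla_{t-1}}{z_t-w_t}\le A_{t-1}B_t+8L\sum_jd_{t,j}^2 .
\end{align*}
For $t=1$, the left-hand side is at most $2L$. The terms $A_{t-1}B_t$ cancel in (\ref{eq:anytime}). Its right-hand side is thus at most $2L+\sum_jS_j$, where for $s_j<\infty$,
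\begin{align*}
S_j=\lambda_jD_j+\sum_{t=1}^K\E\Big[8Ld_{t,j}^2+2K\big(\|\xi_t^j\|+\|\xi_{t-1}^j\|\big)d_{t,j}-\lambda_jd_{t,j}^{s_j}\Big].
\end{align*}
For $s_j=\infty$, the terms in $\lambda_j$ are replaced by $(2K+1)L/6\le KL/2$.

\paragraph{Step 3: bounding each factor}
Drop the index $j$, and first let $s<\infty$. For $d\in[0,1]$ and $a\ge0$,
\begin{align*}
d^2\le K^{-2/s}(1+Kd^s),\qquad ad\le vK^{-1/u}\big((a/v)^{u^*}+Kd^s\big).
\end{align*}
The first bound is $x^2\le1+x^s$ at $x=K^{1/s}d$. The second follows from Young's inequality and $d^u\le d^s$, and is immediate if $u=\infty$. Hence each expectation in $S$ is at most $(\lambda/K)(1+K\E d_t^s)-\lambda\E d_t^s=\lambda/K$, so $S\le(D+1)\lambda$. If $s=\infty$, then $d_t\le1$ gives $S\le\lambda+KL/2$. Divide by $A_K\ge K^2/2$ and use $K^{-2}\le K^{-1-2/s}$ to finish.
\end{proof}

\subsubsection{Proofs for the hard instances}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
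Let $\tau(k)$ be the supremum of those $\gamma\ge0$ such that, for every $\eta>0$, some $\eta$-hidden chain of length $k$ has margin at least $\gamma$ almost surely. A fixed subsequence of an $\eta$-hidden chain is $\eta$-hidden, so $\tau$ is non-increasing. Steps 1--4 show that $\tau(k)\ge k^{-1/q}$. The use of submultiplicativity follows the pattern of classical arguments for type constants and the Szlenk index \citep{mp76,lancien06}.

\paragraph{Step 1: conditioning}
If $a>\tau(k)$, there is a finite $C(k,a)$ such that every $\eta$-hidden chain of length $k$ satisfies
\begin{align}\label{eq:cond}
\prob\{\mar(g)\ge a\}\le C(k,a)\,\eta .
\end{align}
Indeed, for some $\eta_0>0$, no $\eta_0$-hidden chain has margin at least $a$ almost surely. Conditioning an $\eta$-hidden chain on an event $E$ gives an $(\eta/\prob(E))$-hidden chain, because the integrand in (\ref{eq:hidden}) is non-negative. The event in (\ref{eq:cond}) must therefore have probability less than $\eta/\eta_0$.

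\paragraph{Step 2: submultiplicativity}
We claim that $\tau(kl)\le\tau(k)\tau(l)$. Take $a>\tau(k)$ and $a'>\tau(l)$, and split an $\eta$-hidden chain $g$ of length $kl$ into $l$ consecutive groups of length $k$. If group $j$ has margin less than $a$, let $g_j'$ be $1/a$ times a convex combination of least norm, chosen as a function of that group. Otherwise let $g_j'=0$.

Then $g'$ takes values in $\BB^*$. Since $|\ip{g_j'}{x}|$ is at most $1/a$ times the sum of $|\ip{g_t}{x}|$ over group $j$, the chain $g'$ is $(k\eta/a)$-hidden. By (\ref{eq:cond}), once $\eta$ is small enough, there is positive probability that every group has margin less than $a$ and that $\mar(g')<a'$. On this event $\mar(g)<aa'$, which proves the claim.

\paragraph{Step 3: the Euclidean bound}
Take $kn$ vectors as in (F2) with $p=2$, and split them into $k$ groups of size $n$. Choose $g_t$ uniformly from group $t$, independently over $t$. Since $\sum_i\ip{e_i}{x}^2\le1$ on $\BB$, this chain is $n^{-1/2}$-hidden. Its margin is at least $\theta k^{-1/2}$. Thus $\tau(k)\ge k^{-1/2}$, which settles the cases $q=2$ and $k=1$.

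\paragraph{Step 4: blocking a martingale}
Suppose that $q>2$ and $\tau(k)<k^{-1/q}$ for some $k\ge2$. Choose $2<u<u'<q$ with $\tau(k)<k^{-1/u}$. For $k^j\le i<k^{j+1}$, Step 2 gives
\begin{align*}
\tau(i)\le k^{-j/u}<a_i:=(k/i)^{1/u}.
\end{align*}
Fix $H\ge2$, and let $g$ be an $\eta$-hidden chain of length $H$. Apply (\ref{eq:cond}) to all its subsequences. Except with probability $C_H\eta$, for every $i$, each subsequence of length $i$ has margin less than $a_i$. Here $C_H$ does not depend on $g$ or $\eta$. On this event, for every $x\in\BB$, the $i$th largest of the numbers $\ip{g_t}{x}$ is less than $a_i$. Hence $\|\sum_tg_t\|\le\sum_{i\le H}a_i\le2kH^{1-1/u}$ on this event, and
\begin{align}\label{eq:sumchain}
\E\Big\|\sum_{t=1}^Hg_t\Big\|\le2kH^{1-1/u}+HC_H\eta .
\end{align}

Now take a tree of length $Hn$ in $\BB^*$, and split $\sum_i\zeta_iy_i$ into $H$ consecutive block sums $Y_1,\ldots,Y_H$, each with $n$ terms. Write $\rho=\rho(n)\ge1$. Within a block, end a piece whenever the sum since the end of the previous piece reaches norm $2\rho$. By Doob's maximal inequality, each new piece is completed with conditional probability at most $1/2$. Every piece, complete or not, has norm at most $3\rho$. Therefore $\prob\{\|Y_t\|>3j\rho\}\le2^{-j}$ for all integers $j\ge1$. With $J=\lceil\log_2H\rceil$ and $M=3J\rho$, integration gives
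\begin{align*}
\E(\|Y_t\|-M)_+\le6\rho/H .
\end{align*}
Put $g_t=Y_t/\max\{M,\|Y_t\|\}$, so that $\|Y_t-Mg_t\|=(\|Y_t\|-M)_+$. If $x\in\BB$ depends only on the signs in earlier blocks, then $\E\ip{Y_t}{x}^2\le n$ by orthogonality of martingale increments. So $g$ is $(\sqrt n/M)$-hidden. Applying (\ref{eq:sumchain}) and taking the supremum over trees,
\begin{align*}
\rho(Hn)\le\big(6+6JkH^{1-1/u}\big)\rho(n)+HC_H\sqrt n\qquad\text{for all }n\ge1 .
\end{align*}
Fix $H$ so large that the coefficient of $\rho(n)$ is at most $H^{1-1/u'}$. Since $1-1/u'>1/2$, iteration gives $\rho(H^j)=O(H^{j(1-1/u')})$. By monotonicity $\rho(n)=O(n^{1-1/u'})$. Then (F1) gives $q\le u'$, a contradiction.

\paragraph{Step 5: the upper estimate}
We now have $\eta$-hidden chains of margin at least $k^{-1/q}/2$ for every $\eta>0$, and it remains to arrange (\ref{eq:est}). If $q=\infty$, let $p=(2+\log k)^*$. Then $\|\sum_ta_tg_t\|\le\|a\|_1\le e\|a\|_p$ and $1/(p-1)=1+\log k$, as required.

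If $q<\infty$, fix an $s$-regularizer bounded by $D$ with $s<\infty$, and let $p=s^*$. For fixed $a$ with $\|a\|_p\le1$, apply Lemma~\ref{lem:regret} with $\lambda=1$, $l_t=a_tg_t$ and $h_t=0$. Since $2|a_t|d_t-d_t^s\le(2|a_t|)^p$, we get
\begin{align*}
\Big\|\sum_ta_tg_t\Big\|\le D+4+\sum_t|\ip{g_t}{z_t}| .
\end{align*}
Each $z_t$ is a function of $g_1,\ldots,g_{t-1}$, so the last sum has mean at most $k\eta$. Take a finite $1/2$-net of the unit ball of $\ell_p^k$. If $\eta$ is small, then with probability at least $1/2$ the left-hand side is at most $D+5$ at every point of the net. On this event, $\|\sum_ta_tg_t\|\le2(D+5)\|a\|_p$ for all $a$. Conditioning on it gives a $2\eta$-hidden chain which keeps the margin bound and satisfies (\ref{eq:est}) with $\Lambda=4(D+5)^2(s-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
We first establish (i), then a locality property of the gradient, and then (ii).

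\paragraph{Step 1: regularity and minimum}
By (F5), the penalty in (\ref{eq:F}) is strongly convex in $\|\cdot\|_p$ with modulus $\delta(p-1)/2$. So the maximizer $\mu(x)$ is unique, $F_g$ is convex and differentiable, and $\nabla F_g(x)=\sum_{t\ge1}\mu_t(x)g_t\in\BB^*$. Adding the optimality conditions at $x$ and $y$, and using (\ref{eq:est}),
\begin{align*}
\ip{\nabla F_g(x)-\nabla F_g(y)}{x-y}\ge\frac{\delta(p-1)}2\|\mu(x)-\mu(y)\|_p^2\ge\frac{\delta}{2\Lambda}\|\nabla F_g(x)-\nabla F_g(y)\|^2 .
\end{align*}
Hence $F_g$ is smooth with constant $2\Lambda/\delta=16k\Lambda/\gamma$. Next, $F_g(x)\le\max\{-\gamma,\max_t\ip{g_t}{x}\}$. By the minimax theorem, $\inf_{x\in\BB}\max_t\ip{g_t}{x}=-\mar(g)\le-\gamma$. This proves (i).

\paragraph{Step 2: locality}
For $1\le j\le k$, let $F_g^{(j)}$ be defined by (\ref{eq:F}) with $\mu$ supported on $\{0,\ldots,j\}$. It depends only on $g_1,\ldots,g_j$. We claim that
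\begin{align}\label{eq:local}
|\ip{g_t}{x}|\le\delta/8\text{ for all }t\ge j\quad\Longrightarrow\quad\nabla F_g(x)=\nabla F_g^{(j)}(x).
\end{align}
The derivative of the penalty in coordinate $t$ is $(\delta/2)\|\mu\|_p^{2-p}\mu_t^{p-1}\in[0,\delta/2]$. For $t>j$, moving mass from coordinate $t$ to coordinate $j$ therefore increases the bracket in (\ref{eq:F}) at rate at least $\delta-\delta/4-\delta/2>0$. So $\mu_t(x)=0$ for $t>j$, and the two problems have the same maximizer.

\paragraph{Step 3: simulation}
By Markov's inequality, $k$ or more coins succeed with probability at most $T\pi/k\le1/8$. Fix the procedure's randomness and an outcome of the coins with at most $k-1$ successes. This does not change the law of $g$.

Consider a simulated run in which the $j$th answered query, say $\widetilde x_j$, receives $\nabla F_g^{(j)}(\widetilde x_j)$. Then $\widetilde x_j$ is a function of $g_1,\ldots,g_{j-1}$, and the simulated output $\widetilde x$ is a function of $g_1,\ldots,g_{k-1}$. Consider the inequalities
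\begin{align*}
|\ip{g_t}{\widetilde x_j}|\le\delta/8\quad(t\ge j),\qquad|\ip{g_k}{\widetilde x}|\le\delta/8 .
\end{align*}
There are at most $k^2$ of them. By (\ref{eq:hidden}) and Markov's inequality, each fails with probability at most $8R\eta/\delta\le1/(8k^2)$. If all hold, then (\ref{eq:local}) and induction show that the simulated and actual runs coincide. Putting all the mass of $\mu$ on coordinate $k$ then gives
\begin{align*}
F_g(\widehat x)\ge-\delta/8-k\delta-\delta/4\ge-\gamma/4 .
\end{align*}
Overall, this bound holds with probability at least $3/4$. Putting all the mass on coordinate $0$ shows that $F_g\ge-\gamma-\delta/4\ge-5\gamma/4$ everywhere. Thus $\E F_g(\widehat x)\ge-\gamma/2$.
\end{proof}

\subsubsection{Proofs of the minimax rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), apply Lemma~\ref{lem:upper} with $m=1$ and $u=\max\{s,r\}$. Since $u^*\le r^*$, condition (\ref{eq:avg}) allows $v=\sigma b^{-1/r}$. The error is at most $\eps$ if
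\begin{align*}
K=\Big\lceil\big(42(D+1)L/\eps\big)^{s/(s+2)}\Big\rceil,\qquad b=\Big\lceil\big(16(D+1)\sigma/\eps\big)^rK^{-r/u}\Big\rceil .
\end{align*}
The number of queries is $(K+1)b\le C\,\Gamma_s$, because $1-r/u=\max\{1-r/s,0\}$.

For (ii), let $k\ge1$ be any integer with
\begin{align}\label{eq:k}
256\,\eps\,\Lambda_k\,k^{1+2/q}\le L,
\end{align}
and put
\begin{align}\label{eq:params}
\gamma=k^{-1/q}/2,\qquad\beta=8\eps k^{1/q}.
\end{align}
Take a chain from Lemma~\ref{lem:chain} with $\eta=\gamma/(512k^3)$, and let $f=\beta F_g$. By Lemma~\ref{lem:slow}(i) and (\ref{eq:k}), $f$ is convex and $L$-smooth, and $\|\nabla f\|\le\beta$.

Let $\pi=\min\{1,(4\beta/\sigma)^r\}$. The oracle returns $G=(\chi/\pi)\nabla f(x)$, where $\chi$ is a fresh Bernoulli variable with mean $\pi$. It is unbiased, and it is exact if $\pi=1$. Suppose that $\pi<1$. The noise is the scalar $\chi/\pi-1$ times $\nabla f(x)$, and $\E|\chi/\pi-1|^{r^*}\le2\pi^{1-r^*}$. Apply (\ref{eq:sym}) on the real line, where the type constant is $1$. The left-hand side of (\ref{eq:avg}) is then at most $4\beta(\pi b)^{-1/r}=\sigma b^{-1/r}$. So the oracle is admissible.

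If $T\le k/(8\pi)$, Lemma~\ref{lem:slow} with $R=1$ shows that the expected error of any method, averaged over $g$, is at least $\beta\gamma/2=2\eps$. Hence
\begin{align}\label{eq:lower}
N_r>\frac{k}{8\pi}=\frac18\max\Big\{k,\ \Big(\frac{\sigma}{32\eps}\Big)^rk^{1-r/q}\Big\}.
\end{align}
For $\eps\le cL$, the largest $k$ allowed by (\ref{eq:k}) is of order $K_q$ if $q<\infty$, and of order $(L/\eps)/\log(L/\eps)$ if $q=\infty$. This choice proves (ii) when $r\le q$. When $r>q$, it gives the first term of $\Gamma_q$, and the choice $k=1$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Recall that $L=\sigma=1$. Steps 1--2 place $\kappa(X)$ in the stated interval, and Steps 3--5 show that all its points occur.

\paragraph{Step 1: bounds from Theorem~\ref{thm:main}}
Since (\ref{eq:avg}) with $r=2$ implies (\ref{eq:var}), we have $\Nvar\ge N_2$, and so $\kappa(X)\ge\varphi(2,q)$. For any $r'>r$, inequality (\ref{eq:sym}) shows that (\ref{eq:var}) implies (\ref{eq:avg}) with exponent $r'$ and a constant multiple of $\sigma$. Apply Theorem~\ref{thm:main}(i), and let $r'\downarrow r$ and $s\downarrow q$, or take $s=\infty$ if $q=\infty$. This gives $\kappa(X)\le\varphi(r,q)$.

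\paragraph{Step 2: linear objectives}
This step is the classical statistical bound \citep{ny83}. Let $T\ge1$, $n=16T$ and $p=r_X^*$, and take $e_1,\ldots,e_n$ from (F2) with $\theta=1/2$. Let $f(x)=(2n)^{-1}\sum_i\zeta_i\ip{e_i}{x}$, and let the oracle return $\zeta_Ie_I/2$ for a uniform index $I$. This satisfies (\ref{eq:var}).

Given the indices drawn and their signs, the remaining signs are uniform and independent of the output. Thus $\E f(\widehat x)\ge-T^{1/p}/(2n)\ge-n^{1/p}/(8n)$, whereas $\inf_{\BB}f\le-n^{1/p}/(4n)$. The expected error is at least $(16T)^{-1/r_X}/8$. This proves $\kappa(X)\ge r_X$, and also the statement about $r_X=\infty$.

\paragraph{Step 3: indices of the examples}
Let $X=\ell_r\oplus_\infty\ell_s(Z_q)$ with $2\le s\le r$. Its dual is $\ell_{r^*}\oplus_1\ell_{s^*}(Z_q^*)$. The first factor has type $r^*$ and no larger type. Since $Z_q^*$ has type $2$, it has type $s^*$, and by Fubini's theorem so does $\ell_{s^*}(Z_q^*)$. As $s^*\ge r^*$, we get $r_X=r$.

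The space $\ell_r$ has an $r$-regularizer, namely a multiple of $\|\cdot\|_r^r$. The second factor has a $q$-regularizer by Lemma~\ref{lem:spaces}. For finite $q$ their sum is a $q$-regularizer for $X$, so $q_X\le q$. Conversely, a regularizer for $X$ restricts to one for the subspace $Z_q$. Hence $q_X=q$.

\paragraph{Step 4: upper bound for the examples}
Apply Lemma~\ref{lem:upper} with $m=2$, $s_1=u_1=r$ and $s_2=u_2=q$. By (\ref{eq:sym}) in each factor, we may take $v_1=O(b^{-1/r})$ and $v_2=O(b^{-1/s})$. The error is then
\begin{align*}
O\big(K^{-1-2/q}+(Kb)^{-1/r}+b^{-1/s}K^{-1/q}\big).
\end{align*}
Choose $K$ of order $\eps^{-q/(q+2)}$ and $b$ of order $1+\eps^{-r}/K+\eps^{-s}K^{-s/q}$. This gives accuracy $\eps$ with $O(\eps^{-r}+\eps^{-\varphi(s,q)})$ queries.

\paragraph{Step 5: lower bound for the examples}
We place independent chains in separate coordinates, as is done for finite sums in \citep{ws16}. Let $k$ be the largest integer satisfying (\ref{eq:k}) for the space $Z_q$, and define $\gamma,\beta$ by (\ref{eq:params}). Since $\beta\to0$ as $\eps\to0$, we may assume that $n=\lfloor(2\beta)^{-s}\rfloor\ge1$. Put $R=n^{1/s}$. Take independent copies $g^1,\ldots,g^n$ of the chain given by Lemma~\ref{lem:chain} for $Z_q$, with $\eta=\gamma/(512Rk^3)$. Write $x(i)\in Z_q$ for the $i$th coordinate of the second component of $x\in X$, and define
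\begin{align*}
f_i(x)=\beta F_{g^i}(Rx(i)),\qquad f=\frac1n\sum_{i=1}^nf_i .
\end{align*}
Each $\beta F_{g^i}$ is $1$-smooth by (\ref{eq:k}). Since $s\ge2$, H\"older's inequality gives
\begin{align*}
\ip{\nabla f(x)-\nabla f(y)}{h}\le n^{2/s-1}\sum_{i=1}^n\|x(i)-y(i)\|\,\|h(i)\|\le\|x-y\|\,\|h\| .
\end{align*}
So $f$ is $1$-smooth. The oracle returns $\nabla f_I(x)$ for a uniform index $I$. It is unbiased and has norm at most $\beta R\le1/2$, so it satisfies (\ref{eq:var}). The ball $\BB$ contains points whose coordinates $x(1),\ldots,x(n)$ are arbitrary vectors of norm at most $1/R$. Hence $\inf_{\BB}f\le-\beta\gamma$.

Fix $i$, and regard the other chains as part of the method's own randomness. The method then becomes a procedure that queries $F_{g^i}$ in the ball of radius $R$, with each query answered with probability $\pi=1/n$. If $T\le kn/8$, Lemma~\ref{lem:slow}(ii) gives $\E f_i(\widehat x)\ge-\beta\gamma/2$. Averaging over $i$, the expected error is at least $\beta\gamma/2=2\eps$. Therefore
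\begin{align*}
\Nvar>kn/8=\eps^{-\varphi(s,q)+o(1)}.
\end{align*}
Together with Steps 2 and 4, this gives $\kappa(X)=\max\{r,\varphi(s,q)\}$. This value is continuous in $s$, and it equals the two endpoints of the interval at $s=2$ and $s=r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
By Minkowski's inequality over the coordinates, the noise assumption implies (\ref{eq:avg}) with $r=2$. The proof of Theorem~\ref{thm:main}(i) does not use the dimension, and with $s=\infty$ it gives the upper bound.

For the lower bound, set $q=\infty$ in (\ref{eq:k}) and (\ref{eq:params}), and take the largest admissible $k$. Let $n=2^{20}k^6$, so that $kn\le(8k)^7\le d$. Choose $k$ disjoint blocks of $n$ coordinates. Let $g_t$ have independent entries $\pm1/n$ on block $t$ and vanish elsewhere. This chain has margin $1$ in $\ell_1^d$, and it is $\eta$-hidden with $\eta=n^{-1/2}=\gamma/(512k^3)$. It satisfies (\ref{eq:est}) with $\Lambda=e^2(1+\log k)$, as in Step 5 of the proof of Lemma~\ref{lem:chain}.

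The oracle $G=(\chi/\pi)\nabla f(x)$ with $\pi=\min\{1,(4\beta/\sigma)^2\}$ satisfies
\begin{align*}
\sum_i\sqrt{\Var(G_i)}=\|\nabla f(x)\|_1\sqrt{(1-\pi)/\pi}\le\sigma .
\end{align*}
The argument for (\ref{eq:lower}) therefore applies with $r=2$ and $q=\infty$, and gives the result.
\end{proof}

\subsubsection{Construction of the example spaces}

\begin{proof}[Proof of Lemma~\ref{lem:spaces}]
For $q=2$ take $Z_2=\ell_2$. Assume from now on that $q>2$.

\paragraph{Step 1: two endpoint spaces}
Take $Y$, $(e_j)$ and $(e_i')$ from (F3). Let $\mathcal D_n$ be the set of dyadic subintervals $I=(a,c]$ of $\{1,\ldots,2^n\}$ of length at least $2$. Let $h_I$ be the Haar function that equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Put $y_I=(2e_{(a+c)/2}-e_a-e_c)/4$. Then
\begin{align}\label{eq:haar}
\|y_I\|\le1,\qquad e_i'(y_I)=h_I(i)/8 .
\end{align}
In particular, the vectors $(y_I)_{I\in\mathcal D_n}$ are linearly independent. On complex families $w=(w_{n,I})$, indexed by $n\ge1$ and $I\in\mathcal D_n$, define Banach spaces $W_0$ and $W_1$ by
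\begin{align*}
\|w\|_{W_0}^2=\sum_{n,I}|w_{n,I}|^2,\qquad\|w\|_{W_1}^2=\sum_n\sup_{|\omega|=1}\Big\|\sum_{I\in\mathcal D_n}\operatorname{Re}(\omega w_{n,I})\,y_I\Big\|_Y^2 .
\end{align*}
The space $W_0$ is a Hilbert space. The space $W_1$ is an $\ell_2$-sum of finite-dimensional spaces, so it is reflexive. As a real space it is isomorphic to a subspace of $\ell_2(Y\oplus Y)$, so it has type $2$.

Put $\theta=1-2/q$. Let $W=[W_0,W_1]_\theta$ if $q<\infty$, and $W=W_1$ if $q=\infty$. Then $W$ is reflexive. Let $Z_q$ be the dual of $W$ regarded as a real space, so that $Z_q^*=W$.

\paragraph{Step 2: type and regularizers}
The map $(w_i)\mapsto\sum_i\zeta_iw_i$ is bounded from $\ell_2(W_j)$ to $L_2(W_j)$ for $j=0,1$. By (F4), $W$ has type $2$.

The claim about regularizers holds by convention if $q=\infty$. Let $q<\infty$ and $s\in[2,q]$. Since $1/q^*=(1-\theta)/2+\theta$, there is $t\in[1,2]$ with $1/s^*=(1-\theta)/2+\theta/t$. By (F4), $\ell_{s^*}(W)=[E_0,E_1]_\theta$, where $E_0=\ell_2(W_0)$ and $E_1=\ell_t(W_1)$.

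Inequality (\ref{eq:mtype}) bounds the linear map $(y_0,(y_i))\mapsto y_0+\sum_i\zeta_iy_i$ between two vector-valued $L_p$ spaces whose underlying measures do not depend on $p$. This map has norm at most $1$ for $p=2$ with values in the Hilbert space $E_0$, by orthogonality. It has norm at most $1$ for $p=1$ with values in $E_1$, by the triangle inequality. By (F4), $\ell_{s^*}(W)$ has martingale type $q^*$. It is the dual of $\ell_s(Z_q)$, so (F1) gives a $q$-regularizer for $\ell_s(Z_q)$, and by restriction one for $Z_q$.

\paragraph{Step 3: the index is not smaller}
Let $\mathbf 1_{n,I}$ denote the coordinate vectors. They have norm at most $1$ in $W_0$ and $W_1$, and hence in $W$. For $1\le i\le2^n$, consider the functional
\begin{align*}
w\mapsto\sum_{I\in\mathcal D_n}h_I(i)\,w_{n,I}.
\end{align*}
It has norm $\sqrt n$ on $W_0$, and norm at most $8$ on $W_1$ by (\ref{eq:haar}). Its norm on $W$ is therefore at most $8n^{(1-\theta)/2}=8n^{1/q}$.

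Choose $i$ uniformly, and let $I_1\supset\cdots\supset I_n$ be the intervals of $\mathcal D_n$ that contain it. The signs $\zeta_l=h_{I_l}(i)$ are independent and uniform, and $I_l$ is determined by $\zeta_1,\ldots,\zeta_{l-1}$. So $(\mathbf 1_{n,I_l})_{l\le n}$ is a tree in the unit ball of $W$. The functional above takes the value $n$ at $\sum_l\zeta_l\mathbf 1_{n,I_l}$. Hence $\rho(n)\ge n^{1-1/q}/8$ for the space $Z_q$. By (F1), $Z_q$ has no $s$-regularizer with $s<q$.
\end{proof}

\end{document}
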